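# The Minimax Sample Complexity of Zero-Sum Linear Quadratic Games: Horizon, Dimension and Robustness Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-sum linear quadratic (LQ) games model a controller facing a worst-case disturbance. Wu, Barakat, Fatkhullin and He proved that a nested policy gradient method learns an $\epsilon$-optimal controller of a finite-horizon game from $\widetilde{\mathcal O}(\epsilon^{-2})$ simulated trajectories. They left the dependence on the problem size open. We determine the optimal dependence on the accuracy $\epsilon$, horizon $N$, state dimension $m$, input dimensions $d,n\le m$ and $\mathcal H_\infty$ margin $\gamma$ simultaneously. For games with bounded data and small $\epsilon$, the minimax number of trajectories is
$$\Theta\Big(\frac{Nm}{\epsilon}\Big(d+\frac{\min\{d,n\}}{\gamma}\Big)\Big)\ \text{ for the controller},\qquad \Theta\Big(\frac{Nm}{\epsilon}\Big(d+\frac n\gamma\Big)\Big)\ \text{ for the duality gap}.$$
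Both rates are attained, without logarithmic factors, by the last iterate of a single-loop policy gradient method that needs no admissible initial controller. The lower bounds hold for all algorithms. The margin cannot be dispensed with: some two-dimensional games with well-conditioned Riccati steps require a number of trajectories exponential in $N$.

## 1. Introduction

Policy optimization tunes feedback gains directly from simulations. Its theory began with the linear quadratic regulator (LQR), where gradient methods converge despite nonconvexity [4]. Robust and risk-sensitive control add a second player, a disturbance that maximizes the cost, and lead to zero-sum LQ games [1]. In such a game, a slightly inaccurate controller can have infinite worst-case cost.

For finite-horizon games, Zhang et al. [22] gave a derivative-free method with polynomial sample complexity in $1/\epsilon$. Wu et al. [19] reduced the complexity to $\widetilde{\mathcal O}(\epsilon^{-2})$ and proved convergence of the last iterate. This is the best published guarantee we know for the problem. It assumes bounded noise and an admissible initial controller. Its constants are suprema over level sets, so they do not show how the difficulty grows with the size of the game. Dimension dependence, more general noise and single-loop algorithms are all listed as open directions in [19].

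The exponent of $\epsilon$ is only part of the question, since results for LQR already suggest the order $1/\epsilon$. Our main concern is the factor in front of it.

**Contributions.** We use the simulator of [19] and prove three results.

1. On every game covered by [19], and also under sub-Gaussian noise, a single-loop method has a last iterate whose error for each player is, to leading order, $\mathcal O(m\tau/M)$ after $\mathcal O(M)$ trajectories. Here $\tau$ is an explicit energy of the equilibrium's impulse responses (Theorem 5.6). If the initial controller is admissible, all iterates remain so.
2. Bounding $\tau$ by the $\mathcal H_\infty$ margin gives the rates in the abstract, and we prove matching lower bounds (Theorem 5.9).
3. Bounded data and bounded one-step margins do not give a complexity polynomial in the horizon. Every algorithm may need $\Omega((9/4)^N/\epsilon)$ trajectories (Proposition 5.10).

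**Paper organization.** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 describes the algorithm, and Section 5 contains the results and the convergence proof. The appendices prove the supporting lemmas, the bound on $\tau$ and the lower bounds.

## 2. Related work

**Policy optimization for LQ problems.** For a single player, $\widetilde{\mathcal O}(1/\epsilon)$ samples suffice [7, 10, 11]. Our algorithm borrows four known ideas:

- the Gauss–Newton policy update [4];
- backward optimization of one stage at a time [2, 23, 11];
- measuring gradients through extra closed-loop experiments, as in iterative feedback tuning [6];
- refining a rough estimate by a final Newton step [15, Section 5.7].

**Zero-sum LQ games.** Nested gradient methods are analyzed in [21, 3, 22, 19]. Policy iteration for both players, which underlies our exact update, is studied in [5]. Lee [8] analyzes a single-loop method for a known infinite-horizon model, and Wang et al. [18] bound the regret of an identification-based method. These works give no minimax sample complexity.

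**Statistical limits.** For LQR, the loss of certainty equivalence is quadratic in the model error [9], and the method is optimal in a local sense [17]. Tu and Recht [14] find the optimal dimension dependence on a family of LQR problems and show that REINFORCE misses it. Lower bounds exponential in the state dimension appear in [12]. For risk-sensitive control, Xu et al. [20] obtain regret upper bounds whose constants grow exponentially with the horizon.

## 3. Preliminaries

**Notations.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letter $c$ denotes absolute constants. A centered random vector $\zeta$ has *proxy* $\sigma^2$ if $\mathbb E\exp(a^\top\zeta)\le\exp(\sigma^2|a|^2/2)$ for all $a$.

**Stochastic zero-sum LQ games.** The state $x_h\in\mathbb R^m$ evolves under inputs $u_h\in\mathbb R^d$ and $w_h\in\mathbb R^n$ as
$$x_{h+1}=A_hx_h+B_hu_h+D_hw_h+\xi_h,\qquad 0\le h<N.$$
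The players use $u_h=-K_hx_h$ and $w_h=-L_hx_h$. The first minimizes and the second maximizes
$$\mathcal G(K,L)=\mathbb E\Big[\sum_{h<N}\big(x_h^\top Q_hx_h+u_h^\top R^u_hu_h-w_h^\top R^w_hw_h\big)+x_N^\top Q_Nx_N\Big],$$
where $Q_h\succeq0$ and $R_h^u,R_h^w\succ0$. All system and cost matrices are unknown. To draw one *sample*, the learner chooses $(K,L)$ and observes the states of a fresh trajectory and the total cost incurred along it. (In [19] this cost is written as a quadratic form in the noise that has the same mean.)

**Compact reformulation.** Put $p=d+n$, $v_h=(u_h,w_h)$ and
$$V_h=\begin{bmatrix}K_h\\L_h\end{bmatrix},\quad E_h=[B_h\ \ D_h],\quad R_h=\operatorname{diag}(R^u_h,-R^w_h),\quad A^V_h=A_h-E_hV_h.$$
A trajectory is a vector $z=(x_0,v_0,\dots,x_N)$. Its cost is $z^\top Cz$, where $C=\operatorname{diag}(Q_0,R_0,\dots,Q_N)$. We write $z_{\ge h}$ for $z$ with the stages before $h$ set to zero. Starting from $P_N^*=Q_N$, define
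$$\Gamma_h^*=R_h+E_h^\top P^*_{h+1}E_h=:\begin{bmatrix}U_h&X_h\\X_h^\top&-H_h\end{bmatrix},\qquad V_h^*=(\Gamma_h^*)^{-1}E_h^\top P_{h+1}^*A_h,$$
$$P_h^*=Q_h+A_h^\top P^*_{h+1}A_h-V_h^{*\top}\Gamma_h^*V_h^*.$$

**Assumption 3.1.** For all $h<N$, $P^*_{h+1}\succeq0$ and $H_h\succ0$.

**Assumption 3.2.** The vectors $x_0,\xi_0,\dots,\xi_{N-1}$ are independent and centered. For some $\kappa\ge2$, they have proxy $\kappa$ and covariance at least $I/\kappa$. The same $\kappa$ bounds the norms of $A_h,B_h,D_h,C,R_h^{-1}$ and $P_h^*$.

The first assumption is the existence condition of [19]. The second holds for some $\kappa$ under the bounded-noise assumption of [19], by Hoeffding's lemma.

Let $\nu_h=v_h+V_h^*x_h$ and $\mathcal G^*=\mathcal G(V^*)$. Completing squares at each stage gives
$$z^\top Cz=x_h^\top P_h^*x_h+\sum_{k\ge h}\nu_k^\top\Gamma_k^*\nu_k,\qquad \mathcal G(V)-\mathcal G^*=\mathbb E\sum_k\nu_k^\top\Gamma_k^*\nu_k. \tag{3.1}$$
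The first identity holds for any noise-free trajectory started at stage $h$. The second shows that $V^*$ is a Nash equilibrium. We measure errors by
$$\operatorname{gap}_u=\sup_{L'}\mathcal G(K,L')-\mathcal G^*,\qquad \operatorname{gap}_w=\mathcal G^*-\inf_{K'}\mathcal G(K',L).$$
The criterion in [19] is $\operatorname{gap}_u$. The sum of the two is the duality gap.

The worst-case value matrices of $K$ are given by $\bar P^K_N=Q_N$ and
$$x^\top\bar P^K_hx=x^\top(Q_h+K_h^\top R_h^uK_h)x+\max_w\big\{y^\top\bar P^K_{h+1}y-w^\top R_h^ww\big\}, \tag{3.2}$$
where $y=(A_h-B_hK_h)x+D_hw$. We call $K$ *admissible* if $R_h^w-D_h^\top\bar P^K_{h+1}D_h\succ0$ for all $h$. Recursion (3.2) is monotone in $\bar P^K_{h+1}$. Taking $L=L^*$ in (3.1) shows that $\bar P_h^K\succeq P_h^*$.

**Policy gradients.** Consider two noise-free trajectories that vanish before stage $h$. The trajectory $Z_h^Vx$ starts from $x_h=x$ and follows $V$. The *impulse response* $Y_h^Vv$ starts from $(x_h,v_h)=(0,v)$ and follows $V$ afterwards. Set
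$$P_h^V=Z_h^{V\top}CZ_h^V,\qquad W_h^V=Z_h^{V\top}Z_h^V,\qquad \Sigma_h^V=\mathbb E[x_hx_h^\top].$$
A star denotes evaluation at $V^*$. The policy gradient is $\nabla_{V_h}\mathcal G=2F_h^V\Sigma_h^V$, where $F_h^V=R_hV_h-E_h^\top P^V_{h+1}A_h^V$. Let also $\Gamma_h^V=R_h+E_h^\top P_{h+1}^VE_h$. Separating stage $h$ from the later stages gives
$$F_h^V=-Y_h^{V\top}CZ_h^V,\qquad \Gamma_h^V=Y_h^{V\top}CY_h^V. \tag{3.3}$$

**Complexity parameters.** Omitting the stage index, let $G^u=U+XH^{-1}X^\top$, $G^w=H+X^\top U^{-1}X$ and
$$T^u=\begin{bmatrix}I\\H^{-1}X^\top\end{bmatrix}(G^u)^{-1/2},\qquad T^w=\begin{bmatrix}U^{-1}X\\-I\end{bmatrix}(G^w)^{-1/2}.$$
Block multiplication gives, for $i\in\{u,w\}$,
$$\begin{gathered}T^{u\top}\Gamma^*=[(G^u)^{1/2}\ \ 0],\qquad T^{w\top}\Gamma^*=[0\ \ (G^w)^{1/2}],\\ T^{i\top}\operatorname{diag}(U,H)\,T^i=I,\qquad (\Gamma^*)^{-1}=T^uT^{u\top}-\operatorname{diag}(0,H^{-1}).\end{gathered} \tag{3.4}$$
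For a failure probability $\delta\in(0,1)$, define
$$\tau_i=\sum_{h<N}\|Y_h^*T_h^i\|_F^2,\qquad \chi=\max_h\max\{\|W_h^*\|,\|H_h^{-1}\|\},\qquad \ell=\log\frac{2N(m+p)}\delta.$$

The symbol $\Lambda$ stands for $(\kappa\chi\ell)^c$, where $c$ may change between occurrences. In hypotheses such as $e\le1/\Lambda$, the constant $c$ is taken sufficiently large. By the definitions and (3.4), the matrices $T_h^i$, $G_h^i$, $\Gamma_h^*$ and $(\Gamma_h^*)^{-1}$ have norm at most $\Lambda$.

## 4. Single-Loop Derivative-Free Policy Gradient Algorithm

### 4.1. Exact update

The Gauss–Newton step $V_h^+=V_h-(\Gamma_h^V)^{-1}F_h^V$ moves both players at once. It returns $V_h^*$ when the later gains are at equilibrium. We therefore begin with one backward sweep over the stages, and then update all stages together.

### 4.2. Derivative-free algorithm

By (3.3), it suffices to measure $Y_h^V$, $Z_h^V$ and the action of $C$ on impulse responses. Inverses of singular matrices below are pseudoinverses, and $\mathbf e_j$ is the $j$th unit vector of $\mathbb R^p$.

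**Algorithm 4.1** (Step). *Input:* gains $V$, a set of stages $\mathcal I$, batch size $b$, radius $r$.

1. Sample $b$ trajectories $z^l$ under $V$. For $h\in\mathcal I$, set
$$S_h=\sum_lx_h^lx_h^{l\top},\qquad \hat Z_h=\sum_lz^l_{\ge h}x_h^{l\top}S_h^{-1}.$$
2. For each $h\in\mathcal I$ and $j\le p$, sample $b'=\lceil b/(p|\mathcal I|)\rceil$ further trajectories, called *probes*. In probe $l$, replace only $V_h$ by $V_h-r\mathbf e_j\varepsilon_l^\top$, with independent uniform $\varepsilon_l\in\{\pm1\}^m$. With $a_l=\varepsilon_l^\top x_h^l$, set
$$\hat Y_h\mathbf e_j=\Big(r\sum_la_l^2\Big)^{-1}\sum_la_lz^l_{\ge h}.$$
3. For $h\in\mathcal I$, set $\hat F_h=-\hat Y_h^\top\hat C\hat Z_h$, $\hat\Gamma_h=\hat Y_h^\top\hat C\hat Y_h$ and $V_h^+=V_h-\hat\Gamma_h^{-1}\hat F_h$.

**Algorithm 4.2** (Main loop). *Input:* gains $V^0$, budget $M$, radius $r>0$.

1. *Calibration.* Sample $M$ trajectories with independent gains, uniform in the Frobenius ball of radius $\min\{r,1\}$ around $V^0$. Among symmetric block-diagonal matrices with the block sizes of $C$ that reproduce all observed costs, let $\hat C$ have the smallest operator norm.
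2. *Sweep.* For $h=N-1,\dots,0$, run Step with $\mathcal I=\{h\}$ and $b=\lceil M/N\rceil$.
3. *Refinement.* Run Step $J=\lceil\log_2(2N)\rceil$ times on all stages, with $b=\lceil M/J\rceil$.
4. *Last iteration.* Run Step on all stages with $b=M$, and return the result.

When $M\ge JNp$, each call uses at most $3b$ trajectories, and the total is at most $16M$.

**Comparison to the algorithm in [19].** Wu et al. correlate a noisy scalar cost with a random perturbation of the gains, and use the states only to estimate a covariance. We extract more from the same trajectories, so our method is not a cost-only method. It does not fit $(A_h,B_h,D_h)$ or solve a Riccati equation. A trajectory is affine in the gain of a single stage, so probes have no smoothing bias at any radius. There is no inner maximization loop.

## 5. Convergence Analysis and Sample Complexity

Assumptions 3.1 and 3.2 hold throughout. We assume $\|V_h^0\|\le\kappa$, which is true for $V^0=0$ and can always be arranged by increasing $\kappa$. Write $\Delta_h=V_h-V_h^*$, with blocks $\Delta_h^u$ and $\Delta_h^w$.

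### 5.1. Implicit regularization

We state four lemmas, proved in Appendix A. The first two describe the game near its equilibrium.

**Lemma 5.1** (Local stability). *Suppose $\|\Delta_k\|_F\le e\le1/\Lambda$ for all $k\ge h$. Then, for $k\ge h$:*

*(a) $W_k^V\preceq2W_k^*$, and $|\sum_{j\ge h}Z_j^Vf_j|^2\le\Lambda\sum_{j\ge h}|f_j|^2$ for all vectors $f_j$;*

*(b) $\|P_k^V-P_k^*\|_F\le\Lambda e^2$ and $\|P_k^V\|\le2\kappa$;*

*(c) if $h=0$, then $\Sigma_k^*\preceq2\Sigma_k^V\preceq\Lambda I$.*

**Lemma 5.2** (Gaps). *Let $i\in\{u,w\}$.*

*(a) For all gains, $\operatorname{gap}_i\ge\kappa^{-1}\sum_h\|(G_h^i)^{1/2}\Delta_h^i\|_F^2$.*

*(b) If $\max_h\|\Delta_h^i\|_F\le1/\Lambda$, then $\operatorname{gap}_i\le5\sum_h\|(G_h^i)^{1/2}\Delta_h^i(\Sigma_h^*)^{1/2}\|_F^2$.*

*(c) If $\|\Delta_k^u\|_F\le e\le1/\Lambda$ for all $k\ge h$, then the admissibility inequalities hold at these stages and $\bar P_k^K\preceq P_k^*+\Lambda e^2I$ for $k\ge h$.*

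The matrix $C$ need not be identifiable, for example under discrete noise. The part that the algorithm uses is nevertheless recovered exactly. Let $\mathcal Y$ be the space of noise-free trajectories with $x_0=0$ and arbitrary inputs. It contains all impulse responses.

**Lemma 5.3** (Calibration). *We have $\|\hat C\|\le\kappa$. If $M\ge\Lambda N(m+p)^2$, then with probability at least $1-\delta/4$, $\hat Cy=Cy$ for all $y\in\mathcal Y$.*

**Lemma 5.4** (Estimation error). *Fix such a $\hat C$. Suppose $\|\Delta_k\|_F\le1/\Lambda$ for $k>h$ and $\|\Delta_h\|\le\kappa+\sqrt\chi$. The earlier gains are arbitrary. Let $b\ge\Lambda m$, $b'\ge\Lambda$ and $\alpha=p/(r^2b')$. Write*
$$F_h^V-\hat F_h=\Xi_h+\rho_h,\qquad \Xi_h=Y_h^{V\top}C(\hat Z_h-Z_h^V).$$
*With probability at least $1-\delta/(12N^2)$, we have $S_h\succeq b\Sigma_h^V/2$ and*
$$\|\hat\Gamma_h-\Gamma_h^V\|_F\le\Lambda(\sqrt{N\alpha}+N\alpha),\qquad \|\Xi_h\|_F^2\le\frac{\Lambda mp}b,\qquad \|\rho_h\|_F^2\le\Lambda\alpha\Big(1+\frac{Nm}b\Big).$$

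We now control the iterates. Set
$$M_0=\Lambda\Big(N(m+p)^2+\frac{N^2p^2}{r^2}\Big),\qquad \eta^2=\frac1M\Big(Nmp+\frac{N^2p^2}{r^2}\Big).$$

**Proposition 5.5** (Implicit regularization). *Let $M\ge M_0$. With probability at least $1-\delta/2$, the conclusions of Lemmas 5.3 and 5.4 hold throughout the run, and:*

*(a) once stage $h$ has been updated, $\|\Delta_h\|_F\le\Lambda\eta$;*

*(b) just before and after the last iteration, $\max_h\|\Delta_h\|_F\le\Lambda\eta/\sqrt N$.*

*Suppose also that $K^0$ is admissible when every $Q_h$ is replaced by $Q_h+sI$, for some $s\in(0,1]$, and let $\tilde P_h$ be its worst-case value matrices in that game. If $M\ge M_0/s$, then on the same event every iterate $K$ is admissible and $\bar P_h^K\preceq\tilde P_h$.*

*Proof.* There are at most $N(J+2)\le3N^2$ stage updates, and each iteration uses fresh samples. We apply Lemma 5.4 conditionally on the past and verify its hypotheses by induction. A union bound then gives the stated probability.

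In every iteration, $b\ge M/N$ and $b'\ge M/(JNp)$. The batch conditions therefore hold, and
$$\alpha\le\frac{\Lambda Np^2}{r^2M}\le\frac{\Lambda\eta^2}N. \tag{5.1}$$
Since $F_h^V=\Gamma_h^*\Delta_h-E_h^\top(P^V_{h+1}-P^*_{h+1})A_h^V$, the update satisfies
$$\hat\Gamma_h\Delta_h^+=(\hat\Gamma_h-\Gamma_h^*)\Delta_h+E_h^\top(P^V_{h+1}-P^*_{h+1})A_h^V+\Xi_h+\rho_h \tag{5.2}$$
whenever $\hat\Gamma_h$ is invertible.

Let $e\le1/\Lambda$ bound $\|\Delta_k\|_F$ for $k>h$. Lemmas 5.1 and 5.4 give $\|\hat\Gamma_h-\Gamma_h^*\|_F\le\Lambda(\eta+e^2)$. Hence $\hat\Gamma_h$ is invertible with $\|\hat\Gamma_h^{-1}\|\le\Lambda$, and (5.2) yields
$$\|\Delta_h^+\|_F\le\Lambda_1\big(\eta\|\Delta_h\|+e^2+\eta'\big). \tag{5.3}$$
Here $\Lambda_1$ is a fixed quantity of the form $\Lambda$. The term $\eta'$ equals $\eta$ during the sweep and $\eta/\sqrt N$ afterwards.

Put $\Lambda_2=\Lambda_1(\kappa+\sqrt\chi+2)$. Choose the exponent in $M_0$ so that $\Lambda_2^2\eta\le1/4$ and $\Lambda_2\eta$ meets all the smallness conditions above. Initially $\|\Delta_h\|\le\kappa+\sqrt\chi$, because $V_h^{*\top}V_h^*\preceq W_h^*$. During the sweep, $e\le\Lambda_2\eta$ implies $e^2\le\eta$, so (5.3) gives $\|\Delta_h^+\|_F\le\Lambda_2\eta$.

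After the sweep, let $e$ be the maximum error over all stages. Then (5.3) gives $e^+\le e/2+\Lambda_1\eta/\sqrt N$. This preserves $e\le\Lambda_2\eta$ and proves (a). Since $2^{-J}\le1/N$, it also proves (b).

For the last claim, note that $\tilde P_k\succeq\bar P_k^{K^0}+sI\succeq P_k^*+sI$. At the stages already updated, Lemma 5.2(c) gives admissibility and $\bar P_k^K\preceq P_k^*+\Lambda\eta^2I\preceq\tilde P_k$. The earlier stages still use $K^0$, so monotonicity of (3.2) extends both properties to them. ∎

### 5.2. Last-iterate convergence

**Theorem 5.6** (Last-iterate convergence). *Let $r>0$ and $M\ge M_0$. Algorithm 4.2 uses at most $16M$ trajectories. With probability at least $1-\delta$, the conclusions of Proposition 5.5 hold and the last iterate satisfies, for both $i\in\{u,w\}$,*
$$\operatorname{gap}_i\le\frac{1280\,\kappa^3\,\tau_i\,(m+\log(4/\delta))}M+\Lambda\Big(\frac{N^2p^2}{r^2M}+\frac{(Nmp)^2}{M^2}\Big). \tag{5.4}$$

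*Proof.* Let $V$ be the gains before the last iteration. Rearranging (5.2) gives $\Gamma_h^*\Delta_h^+=\Xi_h+\rho_h'$, where
$$\rho_h'=\rho_h+(\hat\Gamma_h-\Gamma_h^*)(\Delta_h-\Delta_h^+)+E_h^\top(P^V_{h+1}-P^*_{h+1})A_h^V.$$
On the event of Proposition 5.5, we have $\|\rho_h'\|_F^2\le\Lambda(\alpha+\eta^4/N)$ and $\Sigma_h^*\preceq4S_h/M$. Lemma 5.2(b) and (3.4) then give
$$\operatorname{gap}_i\le\frac{40}M\sum_h\|T_h^{i\top}\Xi_hS_h^{1/2}\|_F^2+\Lambda(N\alpha+\eta^4). \tag{5.5}$$
By (5.1) and $M\ge M_0$, the last term is bounded by the last term of (5.4).

To bound the sum, condition on a history before the last iteration for which $V$ satisfies Proposition 5.5(b). A trajectory under $V$ decomposes as
$$z_{\ge h}=Z_h^Vx_h+\zeta_h,\qquad \zeta_h=\sum_{k=h}^{N-1}Z^V_{k+1}\xi_k, \tag{5.6}$$
and $\zeta_h$ is independent of $x_h$. Let $t$ be a column of $T_h^i$, let $y=Y_h^Vt$, and let $y_k^x$ denote the states of $y$. Since $y_{\ge k+1}=Z^V_{k+1}y^x_{k+1}$ for $k\ge h$,
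$$y^\top C\zeta_h=\sum_{k\ge h}(y^x_{k+1})^\top P^V_{k+1}\xi_k.$$
Moreover, $|y|^2=|t|^2+t^\top E_h^\top W^V_{h+1}E_ht\le2|Y_h^*t|^2$. By Lemma 5.1(b), $y^\top C\zeta_h$ therefore has proxy $8\kappa^3|Y_h^*t|^2$.

When $S_h$ is invertible, the row of $T_h^{i\top}\Xi_hS_h^{1/2}$ corresponding to $t$ is the transpose of
$$\sum_l(y^\top C\zeta_h^l)\,S_h^{-1/2}x_h^l.$$
Given the states $x_h^l$, this vector has the same proxy, because $\sum_lS_h^{-1/2}x_h^lx_h^{l\top}S_h^{-1/2}\preceq I$. The proxy does not depend on those states, so it remains valid after averaging over them.

Summed over $h$ and $t$, the proxies equal $8\kappa^3\tau_i$. Lemma A.1, which requires no independence, bounds the sum in (5.5) by $32\kappa^3\tau_i(m+\log(4/\delta))$, except with probability $\delta/4$. A union bound over $i$ completes the proof. ∎

**Remark 5.7** (Comparison with [19]). For a fixed game and any fixed $r>0$, Theorem 5.6 gives an $\mathcal O(1/\epsilon)$ sample complexity for both players. By continuity, every admissible $K^0$ satisfies the hypothesis of Proposition 5.5 for small $s$, and $\tilde P\to\bar P^{K^0}$ as $s\to0$. For small $s$, the iterates thus stay in the level set $\hat{\mathcal K}$ of [19]. They lie in a compact subset of the open admissible set, so a sufficiently small fixed $r$ makes every simulated controller admissible too.

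The optimal rates below use a large radius, to remove the probing term of (5.4). The guarantee for the iterates still applies, but the probes need not be admissible.

### 5.3. Minimax optimality

For $\gamma\in(0,1)$, let $\mathfrak G(\kappa,\gamma)$ be the class of games that satisfy Assumptions 3.1 and 3.2 and the following two conditions:

- $Q_h\succeq I/\kappa$ for all $h$;
- Assumption 3.1 remains true when each $R_h^w$ is replaced by $(1-\gamma)R_h^w$, with Riccati solution $P_h^\gamma\preceq\kappa I$.

Thus $\gamma$ is the fraction by which the squared attenuation level can be tightened. Every game with $Q_h\succ0$ that satisfies the two assumptions belongs to such a class.

**Proposition 5.8** (Energy bounds). *On $\mathfrak G(\kappa,\gamma)$,*
$$\chi\le\frac{2\kappa^2}\gamma,\qquad \tau_u\le\kappa Nd+\frac{4\kappa^5N\min\{d,n\}}\gamma,\qquad \tau_w\le\frac{4\kappa^5Nn}\gamma.$$

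Let $\mathfrak M_u$ be the smallest number of trajectories with which some algorithm achieves $\operatorname{gap}_u\le\epsilon$, with probability at least $1-\delta$, on every game in the class. Define $\mathfrak M_{u+w}$ likewise for the duality gap. Algorithms may be randomized, adaptive or model-based, and may use arbitrarily large gains.

**Theorem 5.9** (Minimax sample complexity). *There are absolute constants $c_0,c_1,c_2>0$ with the following property. Let $\kappa\ge8$, $\gamma\le1/4$, $m\ge\max\{2,d,n\}$ and $\exp(-m)\le\delta\le1/4$. Put $\bar\Lambda=(\kappa\ell/\gamma)^{c_0}$ and*
$$\mathfrak D_u=Nm\Big(d+\frac{\min\{d,n\}}\gamma\Big),\qquad \mathfrak D_{u+w}=Nm\Big(d+\frac n\gamma\Big).$$
*For $0<\epsilon\le d^2/(\bar\Lambda m^2)$ and $i\in\{u,u+w\}$,*
$$c_1\frac{\mathfrak D_i}\epsilon\le\mathfrak M_i\le c_2\kappa^8\frac{\mathfrak D_i}\epsilon.$$
*Algorithm 4.2 attains the upper bounds with $V^0=0$ and $r^2=\bar\Lambda Np^2/(md)$. The lower bounds hold for all $\epsilon\le N/320$, even with bounded noise of known law, known cost matrices and a known admissible controller.*

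*Proof of the upper bounds.* Take $M=\lceil c\kappa^8\mathfrak D_i/\epsilon\rceil$. By Proposition 5.8, $\Lambda\le\bar\Lambda$ when $c_0$ is large enough. Hence $\Lambda N^2p^2/r^2\le Nmd$. Since $p\le2m$ and $M\ge cNmd/\epsilon\ge c\bar\Lambda Nm^2$, we have $M\ge M_0$. Also,
$$\frac{\Lambda(Nmp)^2}{M^2}\le\frac{4\bar\Lambda m^2\epsilon^2}{c^2d^2}\le\frac{4\epsilon}{c^2}.$$
Finally, $m+\log(4/\delta)\le3m$. Substituting these bounds and Proposition 5.8 into (5.4) proves the claim for large $c$. ∎

Appendix B proves the lower bounds, Proposition 5.8 and the next result. That result shows that the one-step margins used in [22, 19] cannot replace $\gamma$.

**Proposition 5.10** (Exponential lower bound). *Let $N\ge2$ and $0<\epsilon\le1/128$. There are two games with $m=2$, $d=n=1$ and bounded noise that satisfy Assumptions 3.1 and 3.2 with $\kappa=8$, $Q_h\succeq I/2$ and $H_h\ge1/7$. In both, $K=0$ is admissible with $R_h^w-D_h^\top\bar P^K_{h+1}D_h\ge1/7$. Every algorithm that uses at most*
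$$\frac{(9/4)^{N-2}}{3200\pi^2\epsilon}$$
*trajectories has $\operatorname{gap}_u>\epsilon$ with probability at least $2/5$ on one of them.*

## 6. Conclusion

We determined the sample complexity of finite-horizon zero-sum LQ games at small $\epsilon$, up to a factor depending only on the norm bound $\kappa$. A single-loop policy gradient method attains it at its last iterate. Three questions remain open: (a) whether the same rate is attainable when every simulated controller must be admissible; (b) the optimal dependence on $\kappa$ and on very small $\delta$; and (c) the corresponding rates for infinite-horizon games.

## Appendix A. Technical Lemmas and Auxiliary Results

### A.1. Structural properties

**Proof of Lemma 5.1.** We have $W_N^V=I$ and $W_k^V=I+V_k^\top V_k+A_k^{V\top}W_{k+1}^VA_k^V$. If $W^V_{k+1}\preceq2W^*_{k+1}$, then
$$W_k^V\preceq I+V_k^{*\top}V_k^*+2A_k^{*\top}W^*_{k+1}A_k^*+\Lambda eI\preceq2W_k^*.$$
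This proves the first claim by backward induction. It also gives
$$A_k^{V\top}W^V_{k+1}A_k^V\preceq W_k^V-I\preceq\Big(1-\frac1{2\chi}\Big)W_k^V.$$
For $k\ge j\ge h$, the transition matrices $\Psi_{k,j}=A^V_{k-1}\cdots A^V_j$ therefore satisfy
$$\|\Psi_{k,j}\|^2\le2\chi\Big(1-\frac1{2\chi}\Big)^{k-j}. \tag{A.1}$$
Young's convolution inequality gives the rest of (a).

By (3.1), $P_j^V-P_j^*=\sum_{k\ge j}\Psi_{k,j}^\top\Delta_k^\top\Gamma_k^*\Delta_k\Psi_{k,j}$. Together with (A.1), this proves (b).

If $h=0$, then (A.1) gives $\|\Sigma_k^V\|\le\Lambda$. Thus $\Sigma^V_{k+1}-\Sigma^*_{k+1}$ differs from $A_k^*(\Sigma_k^V-\Sigma_k^*)A_k^{*\top}$ by a matrix of norm at most $\Lambda e$. Unrolling and applying (A.1) to $V^*$ gives $\|\Sigma_k^V-\Sigma_k^*\|\le\Lambda e\le1/\kappa$. Since $\Sigma_k^V\succeq I/\kappa$, (c) follows. ∎

**Proof of Lemma 5.2.** Write $\nu_h=(\mu_h,\omega_h)$, so that $\mu_h=-\Delta_h^ux_h$. We treat $i=u$. For $i=w$, change the sign of (3.1) and exchange $(\mu,U)$ with $(\omega,H)$.

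(a) Choose $L$ so that $\omega_h=H_h^{-1}X_h^\top\mu_h$. Then $\nu_h^\top\Gamma_h^*\nu_h=\mu_h^\top G_h^u\mu_h$. Now use (3.1) and $\Sigma_h^V\succeq I/\kappa$.

(b) Fix any $L$. Let $q^2$ be the sum in the statement, let $e=\max_h\|\Delta_h^u\|_F$, and put
$$\mathsf a^2=\mathbb E\sum_h\mu_h^\top G_h^u\mu_h,\qquad \mathsf b^2=\mathbb E\sum_h\omega_h^\top H_h\omega_h.$$
Since $2\mu^\top X\omega\le2\mu^\top XH^{-1}X^\top\mu+\frac12\omega^\top H\omega$, identity (3.1) gives $\mathcal G(K,L)-\mathcal G^*\le2\mathsf a^2-\mathsf b^2/2$.

Let $x^*$ be the equilibrium state under the same noise. We have $x_{h+1}-x^*_{h+1}=A_h^*(x_h-x_h^*)+E_h\nu_h$. Lemma 5.1(a), applied to $V^*$, gives $\mathbb E\sum_h|x_h-x_h^*|^2\le\Lambda(\mathsf a^2+\mathsf b^2)$. By the triangle inequality,
$$\mathsf a\le q+\Lambda e(\mathsf a+\mathsf b)\le q+(\mathsf a+\mathsf b)/10.$$
Hence $\mathsf a\le(10q+\mathsf b)/9$ and $2\mathsf a^2-\mathsf b^2/2\le5q^2$. Take the supremum over $L$.

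(c) Apply the argument of (b) to a noise-free trajectory started at stage $k\ge h$. It gives $P_k^{(K,L)}\preceq P_k^*+\Lambda e^2I$ for every $L$. Suppose (3.2) is well defined down to stage $k+1$. Then $\bar P^K_{k+1}=P_{k+1}^{(K,L)}$ for the maximizing gains $L$, so
$$R_k^w-D_k^\top\bar P^K_{k+1}D_k\succeq H_k-\Lambda e^2I\succ0.$$
Backward induction proves both claims. ∎

### A.2. Concentration results

**Lemma A.1.** *Let finitely many vectors $g_j\in\mathbb R^m$, possibly dependent, have proxies $\sigma_j^2$. With probability at least $1-\exp(-t)$, we have $\sum_j|g_j|^2\le4(m+t)\sum_j\sigma_j^2$.*

*Proof.* Discard the terms with $\sigma_j=0$. For an independent standard Gaussian vector $g$,
$$\mathbb E\exp\frac{|g_j|^2}{4\sigma_j^2}=\mathbb E\exp\frac{g^\top g_j}{\sqrt2\sigma_j}\le\mathbb E\exp\frac{|g|^2}4=2^{m/2}.$$
Apply Jensen's inequality with weights proportional to $\sigma_j^2$, and then Markov's inequality. ∎

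By Assumption 3.2, any linear function $f$ of $(x_0,\xi_0,\dots,\xi_{N-1})$ has proxy $\kappa^2\mathbb Ef^2$. Hence
$$\|f\|_{L^q}\le c\kappa\sqrt q\,\|f\|_{L^2}\qquad(q\ge2). \tag{A.2}$$
If $f$ is nonzero and $t$ is any constant, Cauchy–Schwarz gives
$$\mathbb P(f\ne t)\ge\frac{(\mathbb E(f-t)^2)^2}{\mathbb E(f-t)^4}\ge\frac1{c\kappa^4}=:p_0. \tag{A.3}$$

**Proof of Lemma 5.3.** The matrix $C$ reproduces the costs, so $\|\hat C\|\le\kappa$. Call a symmetric block-diagonal matrix $\mathsf E$ *relevant* if $\mathsf E\mathcal Y\ne\{0\}$. We first show that, for a fixed relevant $\mathsf E$, a calibration trajectory has $z^\top\mathsf Ez\ne0$ with probability at least $p_0^2$.

The space $\mathcal Y$ is spanned by open-loop responses $y$ to a single input $v$ at a single stage $h$. Let $z^0$ be the noisy trajectory under zero gains, with states $x_k^0$. There are two cases.

1. For some such $y$, a state block of $\mathsf Ey$ is nonzero. Let $k>h$ be the last stage at which this happens. Given $x_0,\xi_0,\dots,\xi_{k-2}$, the state $x_h^0$ is fixed and $y^\top\mathsf Ez^0$ is a nonconstant affine function of $\xi_{k-1}$. By (A.3), with probability at least $p_0^2$ both $x_h^0\neq0$ and $y^\top\mathsf Ez^0\ne0$.
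2. Otherwise, an input block of $\mathsf E$ is nonzero. By symmetry of this block, we can choose $h$ and $v$ with $y^\top\mathsf Ey\ne0$. Again, $x_h^0\ne0$ with probability at least $p_0$.

Fix a noise realization in the event just described. The gain $V_h=-tvx_h^{0\top}/|x_h^0|^2$, with all other gains zero, produces the trajectory $z^0+ty$. Its quadratic form under $\mathsf E$ is nonconstant in $t$. Thus $z^\top\mathsf Ez$ is a nonzero polynomial in the gains. The calibration gains have a density, so it is almost surely nonzero. This proves the claim.

The matrices whose quadratic forms vanish on the first $l$ trajectories form a subspace of dimension at most $2N(m+p)^2$. As long as it contains a relevant matrix, the next trajectory lowers its dimension with conditional probability at least $p_0^2$. By a binomial tail bound, no relevant matrix remains after $cp_0^{-2}(N(m+p)^2+\ell)$ trajectories, except with probability $\delta/4$. Finally, $\hat C-C$ belongs to this subspace. ∎

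**Proof of Lemma 5.4.** Drop the indices $h$ and $V$. By Lemma 5.1(a), applied from stage $h+1$, we have $\|Y\|,\|Z\|\le\Lambda$. The vector $\zeta$ in (5.6) has proxy $\Lambda$ and satisfies $\mathbb E|\zeta|^2\le\Lambda Nm$. Also $\Sigma\succeq I/\kappa$. We use $\mathcal O(p)$ events, each failing with probability at most $\exp(-c\ell)$ for a large $c$.

*Regression.* By [16, Theorem 4.6.1], the empirical covariance of $b\ge c\kappa^4(m+t)$ independent, centered, isotropic vectors with proxy $\kappa^2$ is at least $I/2$, with probability at least $1-2\exp(-t)$. Applying this to $\Sigma^{-1/2}x^l$ gives $S\succeq b\Sigma/2$. Then, for a fixed matrix $O$,
$$O(\hat Z-Z)S^{1/2}=\sum_lO\zeta^lx^{l\top}S^{-1/2}.$$
Given the $x^l$, the rows of this matrix have proxies summing to at most $\Lambda\|O\|_F^2$. Lemma A.1 yields
$$\|O(\hat Z-Z)\|_F^2\le\Lambda m\|O\|_F^2/b. \tag{A.4}$$

*Probes.* A probe for column $j$ satisfies $z_{\ge h}=\bar z+raY\mathbf e_j$, where $\bar z=Zx+\zeta$. Therefore
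$$(\hat Y-Y)\mathbf e_j=\frac{\sum_la_l\bar z^l}{r\sum_la_l^2}.$$
We have $\mathbb Ea^2=\operatorname{Tr}\Sigma$. Khintchine's and Minkowski's inequalities, together with (A.2), give $\|a\|_{L^q}\le c\kappa q\sqrt{\operatorname{Tr}\Sigma}$. The lower-tail inequality for nonnegative variables then gives
$$\mathbb P\Big(\sum_la_l^2<\tfrac12b'\operatorname{Tr}\Sigma\Big)\le\exp\Big(-\frac{b'(\mathbb Ea^2)^2}{8\,\mathbb Ea^4}\Big)\le\exp(-c\ell).$$

Let $f$ be a coordinate of $O\bar z$. The variables $a_lf_l$ are independent and symmetric. The same moment inequalities and Cauchy–Schwarz imply
$$\Big\|\sum_la_lf_l\Big\|_{L^q}^2\le qb'\|a\|^2_{L^{2q}}\|f\|^2_{L^{2q}}\le c\kappa^4q^4b'\operatorname{Tr}\Sigma\;\mathbb Ef^2.$$
Sum over the coordinates using the triangle inequality in $L^{q/2}$, and apply Markov's inequality with $q=c\ell$. This gives
$$|O(\hat Y-Y)\mathbf e_j|^2\le\frac{\Lambda\,\mathbb E|O\bar z|^2}{r^2b'\operatorname{Tr}\Sigma}.$$
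For $O=I$, the expectation is at most $\Lambda(\operatorname{Tr}\Sigma+Nm)$. For $O=Z^\top\hat C$, which has $m$ rows, it is at most $\Lambda(\operatorname{Tr}\Sigma+m)$. Since $\operatorname{Tr}\Sigma\ge m/\kappa$, summing over $j$ gives
$$\|\hat Y-Y\|_F^2\le\Lambda N\alpha,\qquad \|(\hat Y-Y)^\top\hat CZ\|_F^2\le\Lambda\alpha. \tag{A.5}$$

*Conclusion.* Because $\hat CY=CY$,
$$\hat\Gamma-\Gamma=\hat Y^\top\hat C\hat Y-Y^\top\hat CY,\qquad \rho=(\hat Y-Y)^\top\hat CZ+(\hat Y-Y)^\top\hat C(\hat Z-Z).$$
The claimed bounds follow from (A.5) and from (A.4) with $O=Y^\top C$ and $O=(\hat Y-Y)^\top\hat C$. The second choice is allowed because the probes are independent of the regression batch. ∎

## Appendix B. Proofs of Main Results

### B.1. Proof of Proposition 5.8

Let $\Pi$ be the matrix of the form $z^\top\Pi z=\sum_hw_h^\top R_h^ww_h$, and put $\Omega_h=Z_h^{*\top}\Pi Z_h^*$. Note that $I\preceq\kappa(C+2\Pi)$.

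*Step 1: the margin controls the disturbance energy.* Start without noise from $x_h=x$, and view the cost as a function $j(u,w)$ of the open-loop input sequences. By (3.1), the equilibrium inputs $(u^*,w^*)$ are a stationary point of $j$. Since $j$ is convex in $u$, we have $j(u,w^*)\ge x^\top P_h^*x$ for every $u$.

Let $u$ be generated by the equilibrium controller of the tightened game when it faces $w^*$. Identity (3.1) for that game gives $j(u,w^*)+\gamma x^\top\Omega_hx\le x^\top P_h^\gamma x$. Consequently,
$$P_h^*+\gamma\Omega_h\preceq P_h^\gamma\preceq\kappa I.$$
Together with $(1-\gamma)R_h^w\succ D_h^\top P^\gamma_{h+1}D_h$, this yields
$$H_h\succeq\gamma\,(R_h^w+D_h^\top\Omega_{h+1}D_h). \tag{B.1}$$
Thus $\|H_h^{-1}\|\le\kappa/\gamma$ and $W_h^*\preceq\kappa(P_h^*+2\Omega_h)\preceq(2\kappa^2/\gamma)I$. This proves the bound on $\chi$.

*Step 2: bounds in each player's own dimension.* Put $\pi_i=\sum_h\operatorname{Tr}(T_h^{i\top}Y_h^{*\top}\Pi Y_h^*T_h^i)$. Since $T^{u\top}\Gamma^*T^u=I_d$ and $T^{w\top}\Gamma^*T^w=-I_n$,
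$$\tau_u\le\kappa Nd+2\kappa\pi_u,\qquad \tau_w\le2\kappa\pi_w. \tag{B.2}$$
The diagonal blocks of $Y_h^{*\top}\Pi Y_h^*$ satisfy
$$B_h^\top\Omega_{h+1}B_h\preceq\kappa^4U_h/\gamma,\qquad R_h^w+D_h^\top\Omega_{h+1}D_h\preceq H_h/\gamma.$$
A positive semidefinite matrix with two blocks is at most twice its block diagonal. By (3.4), it follows that $\pi_u\le2\kappa^4Nd/\gamma$ and $\pi_w\le2\kappa^4Nn/\gamma$.

*Step 3: a bound on $\pi_u$ in the disturbance dimension.* Parametrize $\mathcal Y$ by open-loop inputs, $z=O(u,w)$, and let $\Theta=O^\top CO$. The deviations $\nu_h$ form a second coordinate system, in which $z=\sum_hY_h^*\nu_h$. By (3.1), the cost has matrix $\operatorname{diag}(\Gamma_h^*)$ in these coordinates. Hence $\Theta$ has $Nd$ positive and $Nn$ negative eigenvalues, and
$$O\Theta^{-1}O^\top=\sum_hY_h^*(\Gamma_h^*)^{-1}Y_h^{*\top}.$$
Since $\Theta_{uu}\succ0$, its Schur complement is negative definite, so $(\Theta^{-1})_{ww}\prec0$. Therefore $\operatorname{Tr}(\Pi O\Theta^{-1}O^\top)\le0$. Substituting the formula for $(\Gamma_h^*)^{-1}$ from (3.4) and using (B.1), we obtain
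$$\pi_u\le\sum_h\operatorname{Tr}\big(H_h^{-1}(R_h^w+D_h^\top\Omega_{h+1}D_h)\big)\le Nn/\gamma.$$
Inserting the bounds on $\pi_u$ and $\pi_w$ into (B.2) completes the proof. ∎

### B.2. Lower bounds in Theorem 5.9

We use Assouad's method [13]. Let all coordinates of $x_0$ and $\xi_h$ be independent, with density $\varphi(t)=\cos^2(\pi t/2)$ on $[-1,1]$. They have proxy $1$ and variance $1/3-2/\pi^2>1/8$.

The squared Hellinger distance between $\varphi$ and its shift by $t$ is at most $t^2\int((\sqrt\varphi)')^2=\pi^2t^2/4$. Suppose two laws differ only in that one such noise coordinate is shifted by at most $t$, conditionally on the other coordinates. By subadditivity of the squared Hellinger distance, their $M$-fold products satisfy
$$\operatorname{TV}\le\pi t\sqrt M/2. \tag{B.3}$$

*The games.* Split the state as $x_h=(y_h,s_h)\in\mathbb R^k\times\mathbb R^{m-k}$. Let $\bar u_h$ and $\bar w_h$ be the first $k$ coordinates of the inputs, and set
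$$y_{h+1}=\theta_hs_h+\beta_u\bar u_h+\beta_w\bar w_h+\xi_h^y,\qquad s_{h+1}=\xi_h^s.$$
Take $Q_h=I$, $R_h^u=I$ and $R_h^w=\lambda I$, where $\lambda=1/(1-2\gamma)$. Backward induction gives
$$P_h^*=\operatorname{diag}(I,\ I+\psi\,\theta_h^\top\theta_h),\qquad \psi=(1+\beta_u-\beta_w/\lambda)^{-1}.$$
We use three families. In each, $G_h^i$ is diagonal. The table gives its first $k$ diagonal entries and the block of player $i$'s equilibrium gain that acts on $s_h$.

| $(\beta_u,\beta_w)$ | $k$ | $i$ | entries of $G_h^i$ | gain block | $\varpi$ |
|---|---|---|---|---|---|
| $(1,0)$ | $\lceil d/2\rceil$ | $u$ | $2$ | $\theta_h/2$ | $1/2$ |
| $(1,1)$ | $\lceil\min\{d,n\}/2\rceil$ | $u$ | $1+1/(2\gamma)$ | $\theta_h/(1+2\gamma)$ | $1/(4\gamma)$ |
| $(0,1)$ | $\lceil n/2\rceil$ | $w$ | $\lambda-1$ | $-\theta_h/(\lambda-1)$ | $1/(4\gamma)$ |

In each row, $\varpi$ is at most the entry of $G_h^i$ times the squared coefficient of $\theta_h$.

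The matrices $\theta_h$ have $\mathsf D=Nk(m-k)\ge Nkm/3$ entries in total. Let each be $\pm\sigma$, where $\sigma^2=80\epsilon/(\varpi\mathsf D)$. In the tightened game, $(1-\gamma)\lambda>1$ and the corresponding $\psi$ is at most $4\varpi$. Hence $\psi\|\theta_h\|^2\le320\epsilon/N\le1$ and $P_h^\gamma\preceq2I$. All these games belong to $\mathfrak G(8,\gamma)$, and $K=0$ is admissible in each.

*Reduction to testing.* Estimate each sign of $\theta$ from the corresponding entry of the returned gain, and let $\mathsf W$ count the errors. Lemma 5.2(a), with $\kappa=8$, gives
$$\operatorname{gap}_i\ge\varpi\sigma^2\mathsf W/8=10\,\epsilon\,\mathsf W/\mathsf D.$$

Under any gains, the trajectory and its cost can be computed, without knowing $\theta$, from the record
$$\big(x_0,\ (s_{h+1},\ \theta_hs_h+\xi_h^y)_{h<N}\big).$$
The law of this record does not depend on the gains. Any algorithm using $M$ trajectories is therefore a randomized function of $M$ independent records.

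Flipping one sign shifts one coordinate of the record by at most $2\sigma$. Suppose $M\le\varpi\mathsf D/(2000\pi^2\epsilon)$. Then (B.3) bounds the total variation distance by $1/5$. Under uniformly random signs, each sign is thus misjudged with probability at least $2/5$, so $\mathbb E\mathsf W\ge2\mathsf D/5$. Since $\mathsf W\le\mathsf D$, we get $\mathbb P(\mathsf W>\mathsf D/10)\ge1/3$.

Hence $\operatorname{gap}_i>\epsilon$ with probability at least $1/3$ on some game of the family. The first and second families give the bound on $\mathfrak M_u$. The first and third give the bound on $\mathfrak M_{u+w}$. ∎

### B.3. Proof of Proposition 5.10

Use the same noise law and scalar states $y_h,s_h$, with
$$s_{h+1}=\tfrac34s_h+\xi_h^s,\qquad y_1=u_0+\xi_0^y,$$
$$y_{h+1}=\tfrac14y_h+w_h+\theta s_h\mathbf 1_{\{h=N-1\}}+\xi_h^y\qquad(h\ge1).$$
Take $Q_N=I$ and, for $h<N$, $Q_h=\operatorname{diag}(1/2,1)$, $R_h^u=1$ and $R_h^w=8/7$. The two games have $\theta=\pm\sqrt{8\epsilon}\,(2/3)^{N-2}$.

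Since $\max_w\{(t+w)^2-\frac87w^2\}=8t^2$, backward induction gives, for $1\le h<N$,
$$P_h^*=\begin{bmatrix}1&g_h\\g_h&f_h\end{bmatrix}.$$
Here $g_{N-1}=2\theta$, $f_{N-1}=\frac{25}{16}+8\theta^2$, and at earlier stages
$$g_h=\tfrac32g_{h+1},\qquad f_h=1+\tfrac9{16}(f_{h+1}+7g_{h+1}^2).$$
Thus $g_h^2\le g_1^2=32\epsilon\le1/4$, $f_h\le5$ and $H_h=1/7$ for $h\ge1$. At stage $0$, we have $H_0=8/7$, $\|P_0^*\|\le5$, $G_0^u=2$ and $K_0^*=(0,\frac38g_1)$. The assumptions therefore hold with $\kappa=8$. Since $K_h^*=0$ for $h\ge1$, the zero controller has the same one-step margins as $K^*$.

If the second entry of the returned $K_0$ does not have the sign of $\theta$, Lemma 5.2(a) gives
$$\operatorname{gap}_u\ge\tfrac18\cdot2\cdot\tfrac9{64}g_1^2=\tfrac98\epsilon.$$
As before, each observation is a function of the chosen gains and a record whose law does not depend on them. The record consists of $x_0$ and all noise coordinates, with $\xi^y_{N-1}$ replaced by $\theta s_{N-1}+\xi^y_{N-1}$. Since $|s_h|\le4$, the two laws differ by a conditional shift of at most $8|\theta|$. For the stated number of trajectories, (B.3) gives $\operatorname{TV}\le1/5$. On one of the two games, the sign is therefore wrong with probability at least $2/5$. ∎
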